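# Quantum-accelerated propagation of cardinality constraints in the query model

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint programming solver filters its constraints repeatedly until no domain changes. Known quantum speedups apply to a single filtering call, and repetition can erase them. We ask how many quantum queries the fixed point itself requires. Consider any network of `alldifferent` or global cardinality constraints with variables $X$, values $V$ and total arity $S$, whose domains are given by an adjacency matrix. We show that $\tilde O(\sqrt{|X||V|S})$ queries suffice either to detect failure or to output a mask that selects the propagated domains from the input. For $S=O(|X|)$ this is optimal in the worst case, up to logarithmic factors. In particular, propagating a Latin square of order $n$ with arbitrary candidate lists has quantum query complexity $\tilde\Theta(n^{5/2})$ and randomized query complexity $\Theta(n^3)$. The main tool is a filter that stays exact through any oblivious sequence of deletions while discovering, in expectation, only polylogarithmically many edges per variable. We count queries only and do not bound gate complexity.

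## 1 Introduction

Constraint programming (CP) combines backtracking search with inference. Each constraint has a filtering algorithm that removes the values it cannot support. A removal by one constraint may enable removals by another, so the solver keeps filtering until it reaches a fixed point. This process is called propagation.

Booth, O'Gorman, Marshall, Hadfield and Rieffel [1] proposed quantum filtering algorithms for `alldifferent` and related global constraints. Their bounds concern one call, and their propagation function places these calls inside a loop. Quantum filtering of a dense constraint on $n$ variables and $n$ values saves a factor of about $\sqrt n$ in queries at best. Once the loop has returned to that constraint $\sqrt n$ times, it would have been as cheap to read its whole input.

Does any quantum advantage survive propagation? We show that it does. Up to logarithmic factors, the entire fixed point costs no more queries than one Grover search of a domain for each occurrence of a variable in a constraint.

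All our bounds count queries to the adjacency matrix of the variable-value graph. The constraints are known in advance, and $S$ denotes the sum of their arities. Our contributions are the following.

i. We give a randomized filtering algorithm for bipartite matching under edge deletions (Theorem 1). Suppose $k$ of the $n$ vertices must be matched and the deletions do not depend on the algorithm's random choices. It then discovers $O(k\log^5 n)$ edges in expectation over the whole sequence, and its answers are always correct.

ii. We propagate any network of global cardinality constraints with $O(\sqrt{|X||V|S}\,\log^{5/2}(2|X||V|))$ quantum queries and bounded error, however many rounds are needed (Theorem 2). The propagated domains are returned as a mask on the input.

iii. We prove that this is optimal up to logarithmic factors for a family of networks with $S=O(|X|)$ and any $|V|\ge3$, and for Latin squares with arbitrary candidate lists (Theorem 3). The lower bounds hold even for deciding whether propagation fails. On the same instances, classical algorithms must read a constant fraction of the input.

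Sections 2 and 3 cover background and earlier work, and Section 4 fixes the query model. Section 5 develops the filter. Section 6 applies it to networks and proves the lower bounds, and Section 7 concludes. One matrix inequality is proved in Appendix A.

## 2 Constraint propagation background

### 2.1 Global cardinality constraints

We describe the domains by the variable-value graph $E\subseteq X\times V$, which contains $(x,v)$ when $v$ is in the domain of $x$.

**Definition 2.1 (`gcc` constraint).** A global cardinality constraint $C$ has a scope $X_C\subseteq X$ and integers $0\le\ell_v\le u_v\le|X_C|$ for each $v\in V$. It requires that between $\ell_v$ and $u_v$ variables of $X_C$ take the value $v$.

Special cases include `alldifferent`, `alldifferent_except_0` and binary disequality. We assume that every variable lies in some scope, so $S=\sum_C|X_C|\ge|X|$.

Filtering reduces to matching. Let $G\subseteq L\times R$ be a bipartite graph, and add a loop at each vertex of $R$. A matching is *saturating* if it covers $L$. Together with the loops at its uncovered vertices, it forms an *exact cover* of $L\cup R$. An edge or loop is *supported* if it belongs to an exact cover.

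Following Quimper et al. [4], we associate two graphs with $C$. Their edges are copied from $E$.

- In $G^+$, $L=X_C$ and $R$ consists of $u_v$ copies of each value $v$.
- In $G^-$, $L$ consists of $\ell_v$ copies of each value $v$ and $R=X_C$.

**Lemma 1 (see [4]).** The constraint $C$ has a solution if and only if both graphs have saturating matchings. In that case, a pair $(x,v)\in E$ with $x\in X_C$ occurs in a solution if and only if both of the following hold:

- some copy of $(x,v)$ is supported in $G^+$;
- the loop at $x$, or some copy of $(x,v)$, is supported in $G^-$.

*Proof.* A solution gives both matchings. Conversely, view a saturating matching of $G^-$ as a matching of $G^+$, and augment it until it covers $X_C$. Augmentation never uncovers a vertex, so the result is a solution. For the second claim, apply the first with the domain of $x$ reduced to $\{v\}$. ∎

### 2.2 Propagation

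Set $E_1=E$. If some constraint has no solution within $E_j$, propagation *fails*. Otherwise $E_{j+1}$ retains each pair $(x,v)\in E_j$ that occurs, for every constraint containing $x$, in a solution of that constraint within $E_j$.

Unless it fails, the sequence reaches a limit $E^*$ by $j=|X||V|+1$. By induction, every domain consistent subset of $E$ survives every filtering step. Hence $E^*$ is the largest domain consistent subset, and the outcome is independent of the order of filtering. It is the outcome of the propagation function in [1, Algorithm 1].

**Example 2.1 (Latin squares).** There is one variable for each cell of an $n\times n$ grid, with an arbitrary list of candidates from $n$ values. Every row and every column carries an `alldifferent` constraint. The input has $n^3$ bits, and $S=2n^2$.

## 3 Related work

Régin gave the standard filtering algorithms for `alldifferent` and `gcc` [2, 3]. Booth et al. [1] accelerated them using quantum algorithms for matching and strongly connected components, building on [5, 6].

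Quantum query bounds for matching have since improved. Blikstad et al. [7] obtained $O(n^{3/2}\log^2n)$ matrix queries for bipartite graphs by a cutting-plane method that discovers only $O(n\log n)$ edges. Lu et al. [8] obtained $\tilde O(n^{3/2})$ for general graphs. The result of [7] is the closest to ours, but it concerns a fixed graph, whereas propagation can delete the very edges that were discovered. For Latin squares, these static methods give $\tilde O(n^{5/2})$ queries per round, and the instances of Section 6.2 take $\Omega(n)$ rounds. We know of no earlier $o(n^3)$ bound for the fixed point.

Classically, van den Brand et al. [9] solve decremental threshold flow and decremental strong connectivity in almost-linear time, with the whole graph given. We share two of their ideas: dual solutions remain feasible under deletions, and large dual differences reveal separated components. Jambulapati et al. [10] use regularization to control how an approximate matching changes under deletions. In CP, pruning by dual slacks is known as reduced-cost filtering [11], and German et al. [12] showed that one dual solution can give domain consistency.

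Our potential is a softened version of the maximum-volume inscribed ellipsoid [13, 14]. Its analysis borrows memoryless perturbations from online learning [15], and dyadic chaining from the Rademacher–Menshov inequality. The switching move in our Latin square lower bound adapts the connectivity lower bound of Dürr et al. [6].

## 4 Query model and data access

A query applies $|x,v\rangle|b\rangle\mapsto|x,v\rangle|b\oplus[(x,v)\in E]\rangle$. All other computation is free.

Writing down $E^*$ can require reading the entire input, even when nothing is pruned. Our output is therefore a *mask*: an explicit set $K\subseteq X\times V$ with $E^*=E\cap K$. Given the mask, a query to $E^*$ costs one query to $E$.

We call a classical query a *probe*, and a probe that finds an edge a *hit*. We use two known results.

**Fact 1 (Lin and Lin [16, Theorems 8 and 9]).** Suppose a deterministic algorithm makes at most $N$ probes and at most $g\ge1$ hits on every input. Then its output can be computed with $O(\sqrt{Ng})$ quantum queries and error at most $1/10$.

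**Fact 2 (adversary bounds of Ambainis [17] and Aaronson [18]).** Suppose a nonempty family of inputs to a decision problem carries a symmetric relation with these properties:

- related inputs have different answers;
- every input has at least $m\ge1$ partners;
- each 1-entry of an input is changed in at most $\ell$ of its partners, and each 0-entry in at most two.

Then bounded-error algorithms need $\Omega(m/\sqrt\ell)$ quantum queries and $\Omega(m)$ classical queries.

## 5 Filtering under deletions

Let $G\subseteq L\times R$ be a hidden graph, with $k=|L|\ge1$ and $n=|L|+|R|\ge2$. Masks $L\times R=K_0\supseteq K_1\supseteq\dots\supseteq K_J$ are revealed one at a time. Write $G_j=G\cap K_j$.

**Theorem 1.** There is a randomized probing algorithm, Track, that does the following on receiving $K_j$. If $G_j$ has no saturating matching, it reports this and halts. Otherwise it returns a set $W_j$ such that an edge of $G_j$, or a loop in $R$, belongs to $W_j$ if and only if it is supported in $G_j$.

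If $G,G_1,\dots,G_J$ do not depend on the algorithm's random choices, the expected total number of hits is $O(k\log^5n)$.

Outside $G$, the masks may depend on the random choices. We will need this freedom in Section 6.

Track maintains a dual solution together with an ellipsoid around it. It probes a pair only when a randomly dilated copy of the ellipsoid touches that pair's dual inequality. We show that the dual solution determines the filtering. We then show that the ellipsoid touches few actual edges over its whole history.

### 5.1 A perturbed dual potential

Fix
$$\epsilon=\frac1{400n^4},\qquad \Delta=k\Big(6+\ln\frac1\epsilon\Big),\qquad \gamma=\frac1{2\log_2n}.$$

**Rows.** A *row* $f$ is either a pair in $L\times R$ or a loop at a vertex of $L\cup R$. The loops in $L$ serve only for initialization. Let $a_f\in\{0,1\}^n$ be the incidence vector of $f$, so that a loop has a single 1.

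Each loop has dilation $\theta_f=4$. Each pair has dilation $\theta_f=\min\{2,U_f^{-\gamma}\}\in[1,2]$, where the $U_f$ are independent and uniform on $(0,1]$.

**Deletions.** We delete rows gradually, in continuous time $t\in[0,J]$. Stage $j$ deletes the pairs in $K_{j-1}\setminus K_j$, and stage 1 also deletes the loops in $L$. A row deleted in stage $j$ has offset
$$b_f(t)=\begin{cases}0,&t\le j-1,\\ (t-j+1)/(j-t),&j-1<t<j,\\ \infty,&t\ge j.\end{cases}$$
A row that is never deleted has offset 0.

**Potential.** A *state* $\sigma=(y,P)$ consists of a vector $y\in\mathbb R^n$ and a positive definite $n\times n$ matrix $P$. Write $\|a\|_P=\sqrt{a^TPa}$, and define
$$s_f=a_f\cdot y+b_f(t),\qquad r_f=\frac{\theta_f\|a_f\|_P}{s_f},\qquad z_f=\max\{r_f-1,0\}.$$
We take $r_f=\infty$ if $s_f\le0$, and $r_f=0$ if $s_f=\infty$. For a set $H$ of pairs, let
$$\Phi^H_t(y,P)=\mathbf 1\cdot y+\frac\epsilon2\big(\|y\|^2+\operatorname{tr}P\big)-\frac12\ln\det P+\frac12\sum_f z_f^2 .$$
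The sum is over $H$ and all loops. We write $z$ for the vector of these $z_f$.

The potential is nonincreasing in $t$ and nondecreasing in $H$. It is jointly continuous in $(t,\sigma)$ as a map into $\mathbb R\cup\{\infty\}$, and it is finite at $(\mathbf 1,I)$. The sum of its first three terms has compact sublevel sets, so a minimizer exists.

**Optimality conditions.** At a minimizer, every row in the sum has $s_f>0$. Put $\mu_f=z_fr_f$. Differentiating in $y$ and in $P$ gives
$$\mathbf 1+\epsilon y=\sum_f\mu_f\frac{a_f}{s_f},\tag{1}$$
$$P^{-1}=\epsilon I+\sum_f\mu_f\frac{a_fa_f^T}{\|a_f\|_P^2}.\tag{2}$$
With the unit vectors $w_f=P^{1/2}a_f/\|a_f\|_P$, equation (2) reads $I=\epsilon P+\sum_f\mu_fw_fw_f^T$. Therefore $\mu_f\le1$, which forces $r_f<2$, and $\sum_f\mu_f\le n$. Since $1\le\theta_f\le4$, the rows in the sum satisfy
$$\|a_f\|_P<2s_f,\qquad\text{and}\qquad s_f<4\|a_f\|_P\ \text{ if }\mu_f>0.\tag{3}$$

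The following growth estimate is proved in Appendix A.

**Lemma 2.** Let $\sigma$ minimize $\Phi=\Phi_t^H$, and let $\Phi(\sigma')<\infty$. Put
$$\Gamma=\Phi(\sigma')-\Phi(\sigma)-\tfrac12\|z(\sigma')-z(\sigma)\|^2 .$$
Then $\Gamma\ge0$, with equality only if $\sigma'=\sigma$. If $\Gamma\le10^{-4}$, then $r_f(\sigma')\le(1+25\sqrt\Gamma)\,r_f(\sigma)$ for every $f\in H$.

In particular, the minimizer is unique. Denote it by $\sigma^H_t$ and its value by $\phi^H(t)$.

Both are continuous in $t$. Indeed, the minimizers stay in a compact set, because $\phi^H(t)\le\phi^H(0)$. Suppose $t_i\to t$ and $\sigma^H_{t_i}\to\bar\sigma$. Taking limits in $\Phi^H_{t_i}(\sigma^H_{t_i})\le\Phi^H_{t_i}(\sigma^H_t)$ shows that $\bar\sigma$ minimizes $\Phi^H_t$, so $\bar\sigma=\sigma^H_t$.

**Initialization.** Let $\sigma_0=(y_0,P_0)$ be the minimizer for $t=0$ and $H=\emptyset$, and let $\phi_0$ be its value. By (1) and $\mu_f\le1$, the coordinates of $y_0$ lie in $(0,1]$.

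Each loop has $\theta_f=4$ and $r_f<2$, so $\|a_f\|_{P_0}<s_f/2$. By the triangle inequality the same bound holds for every pair, and so every pair has $r_f<1$. Thus $\sigma^H_0=\sigma_0$ and $\phi^H(0)=\phi_0$ for every $H$.

Hadamard's inequality $\det P\le\prod_iP_{ii}$ shows that the initial problem separates by coordinates. Hence $\phi_0=n\psi^*$, where $\psi^*$ is the minimum over $\eta,\rho>0$ of
$$\psi(\eta,\rho)=\eta+\frac\epsilon2(\eta^2+\rho^2)-\ln\rho+\frac12\max\{4\rho/\eta-1,0\}^2 .$$
Note that $\psi^*\le\psi(1,1/4)<3$.

### 5.2 Subroutine: Detecting infeasibility

Fix $j\ge1$. For $A\subseteq L$, let $N(A)$ be its neighborhood in $G_j$, and put $h_A=\mathbf 1_{N(A)}-\mathbf 1_A$. Every edge of $G_j$ and every loop in $R$ satisfies $a_f\cdot h_A\ge0$. These are exactly the rows of $\Phi^G_j$ with finite offset, and their offsets are 0.

**Lemma 3.** The graph $G_j$ has a saturating matching if and only if $\phi^G(j)>\phi_0-\Delta$.

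*Proof.* Suppose $M$ is a saturating matching. At the minimizer put $\rho_i=\sqrt{P_{ii}}$ and apply Hadamard's inequality. We bound the resulting terms in three groups.

- Each of the $n-2k$ uncovered vertices, together with its loop, contributes at least $\psi^*$.
- The coordinates of $y$ at the covered vertices sum to $\sum_{e\in M}s_e>0$.
- Each of the $2k$ covered vertices has $\frac\epsilon2\rho_i^2-\ln\rho_i\ge\frac12\ln\epsilon$.

All other terms are nonnegative. Therefore $\phi^G(j)>(n-2k)\psi^*+k\ln\epsilon\ge\phi_0-\Delta$.

If there is no saturating matching, Hall's theorem gives a set $A$ with $\mathbf 1\cdot h_A\le-1$. No penalty term of $\Phi^G_j$ at $(y_0+2\Delta h_A,P_0)$ exceeds its initial value. So
$$\phi^G(j)\le\phi_0-2\Delta+2\Delta\,\epsilon n(1+\Delta)\le\phi_0-\Delta,$$
where the last step uses $\Delta\le16n^2$. ∎

### 5.3 Subroutine: Identifying supported edges

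**Lemma 4.** Suppose $G_j$ has a saturating matching. An edge of $G_j$, or a loop in $R$, is supported if and only if its slack $s_f$ at $\sigma^G_j$ is at most $n$.

*Proof.* The inner product of (1) with $y$ gives $\mathbf 1\cdot y+\epsilon\|y\|^2=\sum_f\mu_f\le n$. The slacks of the rows in an exact cover are positive and sum to $\mathbf 1\cdot y$. Hence supported rows have slack at most $n$, and also $\epsilon\|y\|^2\le n$.

Now let $e$ be an unsupported edge $(x,v)$ or an unsupported loop at $v$. Apply Hall's theorem to $G_j$ with the vertices of $e$ removed. This gives a set $A\subseteq L$, disjoint from $e$, with
$$|N(A)\setminus\{v\}|<|A|\le|N(A)|.$$
Thus $h=h_A$ satisfies $\mathbf 1\cdot h=0$ and $a_e\cdot h=1$.

Put $\kappa=\|h\|_{P^{-1}}$. By Cauchy–Schwarz and (3), every row with $\mu_f>0$ satisfies
$$0\le\frac{a_f\cdot h}{\|a_f\|_P}\le\min\Big\{\kappa,\ \frac{4\,a_f\cdot h}{s_f}\Big\}.$$
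Using (2), and then (1),
$$\kappa^2\le\epsilon n+4\kappa\sum_f\mu_f\frac{a_f\cdot h}{s_f}=\epsilon n+4\kappa\epsilon\,y\cdot h\le\epsilon n+4\kappa n\sqrt\epsilon .$$
So $\kappa\le5n\sqrt\epsilon=1/(4n)$. Finally, $1=a_e\cdot h\le\kappa\|a_e\|_P<2\kappa s_e$, which gives $s_e>2n$. ∎

### 5.4 Subroutine: Following the minimizer

Track keeps the set $B$ of edges it has found. It starts with $B=\emptyset$ and $t=0$.

> **Algorithm 1: Track, on receiving $K_j$**
>
> Repeat:
> 1. Follow $\sigma^B_t$ forward to the first time, possibly the current one, at which one of the conditions below holds.
> 2. If $\phi^B(t)=\phi_0-\Delta$, report infeasibility and halt.
> 3. Otherwise, if an unprobed pair $e$ has $r_e=1$, probe it. Add it to $B$ if it is an edge.
> 4. Otherwise, if $t=j$, return $W_j=\{f:s_f\le n\}$.

Each pair is probed at most once, so the loop terminates.

The algorithm maintains the invariant that *every unprobed pair has $r_e\le1$ at $\sigma^B_t$*. This holds initially, and continuity preserves it between probes. Adding a pair with $r_e=1$ adds a nonnegative term that vanishes at the current minimizer, so the minimizer does not move.

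Let $B\subseteq H\subseteq G$. Then $\Phi^H_t\ge\Phi^B_t$, and the invariant gives equality at $\sigma^B_t$. Therefore, throughout the run,
$$\sigma^H_t=\sigma^B_t\quad\text{and}\quad\phi^H(t)=\phi^B(t).\tag{4}$$
Taking $H=G$, Lemmas 3 and 4 prove the correctness claims of Theorem 1.

### 5.5 Analysis

It remains to count hits. We first show that few edges ever acquire a substantial penalty. We then show that an edge is not much more likely to be probed than to acquire such a penalty.

Write $\phi=\phi^G$, and let $z(t)$ be the penalty vector of $\Phi^G_t$ at $\sigma^G_t$. Let $\mathcal T$ be the interval of times $t\in[0,J]$ with $\phi(t)\ge\phi_0-\Delta$.

**Lemma 5.** For every choice of the dilations, $\displaystyle\sum_{e\in G}\max_{t\in\mathcal T}z_e(t)^2=O(\Delta\log^2n)$.

*Proof.* Let $t\le t'$, and let $\tilde z$ be the penalty vector of $\Phi^G_{t'}$ at the old state $\sigma^G_t$. Since $0\le\tilde z\le z(t)$ coordinatewise,
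$$\|z(t)-\tilde z\|^2\le\|z(t)\|^2-\|\tilde z\|^2=2\big(\phi(t)-\Phi^G_{t'}(\sigma^G_t)\big).$$
Lemma 2 gives $\|\tilde z-z(t')\|^2\le2\big(\Phi^G_{t'}(\sigma^G_t)-\phi(t')\big)$. Together these yield
$$\|z(t)-z(t')\|^2\le4\big(\phi(t)-\phi(t')\big).\tag{5}$$

Let $p=\lceil2\log_2n\rceil$. Choose times $0=t_0\le\dots\le t_{2^p}$ in $\mathcal T$ that divide the decrease of $\phi$ on $\mathcal T$ into equal parts.

Each index interval $[0,i]$ splits into dyadic intervals, at most one of each of the $p+1$ possible lengths. Since $z_e(0)=0$ for $e\in G$, Cauchy–Schwarz gives
$$\max_iz_e(t_i)^2\le(p+1)\sum_{\text{dyadic }[i,i']}\big(z_e(t_{i'})-z_e(t_i)\big)^2 .$$
Sum over $e\in G$. By (5), the squared increments over the intervals of any one length total at most $4\Delta$. Hence
$$\sum_{e\in G}\max_iz_e(t_i)^2\le4(p+1)^2\Delta.$$

Every $t\in\mathcal T$ has an index $i$ with $\|z(t)-z(t_i)\|^2\le4\Delta/n^2$, again by (5). As $|G|\le n^2$, the sum in the lemma is at most $8(p+1)^2\Delta+8\Delta$. ∎

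The next lemma says that a single edge cannot push the minimizer far without being penalized itself. This property is the main reason for keeping an ellipsoid in the state.

**Lemma 6.** Let $e\in G$. If $r_e=1+\gamma$ at time $t$ in the state $\sigma^{G-e}_t$, then $z_e(t)\ge\gamma/10^4$.

*Proof.* Apply Lemma 2 to $\Phi^G_t$, with $\sigma=\sigma^G_t$ and $\sigma'=\sigma^{G-e}_t$. Write $\zeta=z_e(t)$. The state $\sigma'$ minimizes the potential without the term of $e$, so
$$\Phi^G_t(\sigma')-\Phi^G_t(\sigma)\le\tfrac12(\gamma^2-\zeta^2).$$
Consequently,
$$\Gamma\le\tfrac12(\gamma^2-\zeta^2)-\tfrac12(\gamma-\zeta)^2\le\zeta\gamma .$$
Suppose $\zeta<\gamma/10^4$. Then $\sqrt\Gamma\le\gamma/100$, and Lemma 2 gives
$$1+\gamma\le(1+\gamma/4)(1+\zeta)<1+\gamma,$$
a contradiction. ∎

*Proof of the hit bound in Theorem 1.* Fix $e\in G$ and condition on all dilations except $\theta_e$. The offsets of the rows in $G$ are determined by $G,G_1,\dots,G_J$. The following objects are therefore fixed: the path $\sigma^{G-e}_t$, the interval
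$$\mathcal T_e=\{t\in[0,J]:\phi^{G-e}(t)\ge\phi_0-\Delta\}\subseteq\mathcal T,$$
and the real number
$$\tau=\min_{t\in\mathcal T_e}\frac{s_e}{\|a_e\|_P}\quad\text{evaluated at }\sigma^{G-e}_t .$$

Suppose Track probes $e$ at time $t$. Just before the probe, (4) applies with $H=G-e$. So $t\in\mathcal T_e$ and $r_e=1$ at $\sigma^{G-e}_t$. It follows that $\theta_e\ge\tau$.

Next suppose that $\theta_e\ge(1+\gamma)\tau$. Along the path $\sigma^{G-e}_t$, the ratio $r_e$ starts below 1 and reaches at least $1+\gamma$ within $\mathcal T_e$. By continuity it equals $1+\gamma$ at some time in $\mathcal T_e$. Lemma 6 then gives $\max_{\mathcal T}z_e\ge\gamma/10^4$.

These two conditions on $\theta_e$ have comparable probabilities. Multiplying a threshold by $1+\gamma$ reduces the tail probability of $U_e^{-\gamma}$ by a factor of at most $(1+\gamma)^{1/\gamma}<3$. The truncation at 2 occurs with probability $n^{-2}$. Hence
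$$\Pr[\theta_e\ge\tau]\le3\Pr[\theta_e\ge(1+\gamma)\tau]+3n^{-2}.$$
Remove the conditioning and sum over $e\in G$. By Markov's inequality and Lemma 5, the expected number of hits is at most
$$3+\frac{3\cdot10^8}{\gamma^2}\,\mathbb E\sum_{e\in G}\max_{t\in\mathcal T}z_e(t)^2=O(\Delta\log^4n)=O(k\log^5n).\qquad∎$$

**Remark.** By (4), and Lemma 3 applied to $B$, the graph $B\cap K_j$ has a saturating matching whenever $G_j$ does. So a saturating matching can be maintained under oblivious deletions using only $O(k\log^5n)$ distinct edges in expectation. Obliviousness is necessary here. An adversary who repeatedly deletes the current perfect matching of $K_{k,k}$ forces all $k^2$ edges to be used.

## 6 Quantum-accelerated propagation

### 6.1 Reaching the fixed point

In a network, the deletions seen by one filter come from the answers of all the filters, including its own. They are nevertheless oblivious, because exact filtering determines which actual edges are deleted.

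**Theorem 2.** For any network of `gcc` constraints, there is a quantum algorithm that makes
$$O\big(\sqrt{|X||V|S}\,\log^{5/2}(2|X||V|)\big)$$
adjacency matrix queries and succeeds with probability at least $2/3$ at the following task. It decides whether propagation fails. If propagation does not fail, it returns a mask $K$ with $E^*=E\cap K$ and decides whether all propagated domains are singletons.

*Proof.* We first describe a classical algorithm. Form the graphs $G^+$ and $G^-$ of every constraint. If one of them has $|L|>|R|$, report failure. Omit those with $L=\emptyset$, since they impose no condition. Start a copy of Track on each remaining graph, and set $K=X\times V$.

Repeat the following $|X||V|+1$ times.

1. Give each copy of Track the mask induced by $K$.
2. If any copy reports infeasibility, report failure and stop.
3. Remove from $K$ every pair $(x,v)$ that fails the test of Lemma 1 for some constraint containing $x$. In this test, read "supported" as membership in the returned set $W_j$.

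By Theorem 1, Lemma 1 and induction, $E\cap K=E_j$ at the start of round $j$, for every outcome of the random choices. This proves correctness. It also shows that the sequence of graphs seen by each copy of Track depends on $E$ alone.

The hit bound of Theorem 1 therefore applies to every copy. Both graphs of a constraint $C$ have $k\le|X_C|$ and $n\le|X|(|V|+1)$. To test for singletons, scan the pairs of each variable in $K$ until two edges have been seen or none remain. This adds at most $2|X|$ hits. The expected total number of hits is thus at most some
$$g=O\big(S\log^5(2|X||V|)\big).$$
By storing all answers, we make at most $|X||V|$ probes.

Now draw the random choices, and cut the resulting deterministic algorithm off when it exceeds $10g$ hits. The cutoff occurs with probability at most $1/10$. Fact 1 computes the output of the truncated algorithm within the stated bound, with a further error of at most $1/10$. ∎

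Since $S\ge|X|$, the bound is at most $\tilde O(S\sqrt{|V|})$. When each variable lies in a bounded number of constraints, it is $\tilde O(|X|\sqrt{|V|})$.

The same bound covers the whole first branch of a backtracking search with fixed variable and value orders. After each fixed point, find the first remaining value of the next variable, which costs one hit. Mask its other values, and continue with the same copies of Track. The true domains still depend on $E$ alone.

### 6.2 Lower bounds

**Theorem 3.** Consider deciding with bounded error, from adjacency matrix queries, whether propagation fails.

(a) For every $k\ge1$ and $|V|\ge3$, there is a network of disequalities with $|X|=4k+1$ and $S=10k$ that requires $\Omega(|X|\sqrt{|V|})$ quantum queries and $\Omega(|X||V|)$ classical queries.

(b) The Latin square network of order $n$, with arbitrary candidate lists, requires $\Omega(n^{5/2})$ quantum queries and $\Omega(n^3)$ classical queries.

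*Proof of (a).* Use variables $p_0,\dots,p_k$ and $w_i,w_i',w_i''$ for $1\le i\le k$. For each $i$, impose the five disequalities
$$p_{i-1}\ne w_i,\quad w_i\ne p_i,\qquad p_{i-1}\ne w_i',\quad w_i'\ne w_i'',\quad w_i''\ne p_i .$$
Give $p_0$ and $p_k$ the domain $\{0\}$, and give all other variables the domain $\{0,1\}$. Then, for each $i$, add one value of $V\setminus\{0,1\}$ to exactly one of $w_i$ and $w_i'$.

A variable with an extra value can always take it. The other variables form a tree containing a path from $p_0$ to $p_k$. If this path has even length, the instance is satisfiable, so propagation does not fail. If it has odd length, propagation along it fails.

Relate two inputs if they differ at exactly one index $i$, where one has its extra value at $w_i$ and the other at $w_i'$. This changes the parity of the path. Fact 2 applies with $m=k(|V|-2)$ and $\ell=|V|-2$. ∎

*Proof of (b).* Let $n$ be large and put $k=\lfloor n/400\rfloor$.

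**Instances.** Rows after the $k$th have full domains. In each row $j\le k$, every cell carries a pair of values, which we regard as an edge. These $n$ edges form a Hamiltonian cycle on the values. Call the cell in column $j$ the *entry* of row $j$, and the cell in column $j+1$ its *exit*. We impose two conditions.

1. Removing the entry and exit edges of a row leaves two paths, each with at least $n/4$ edges.
2. For $j<k$, the exit of row $j$ and the entry of row $j+1$ carry the same edge. Apart from this, the edges in any column are pairwise disjoint.

The domain of a cell is its edge, except that the entry of row 1 and the exit of row $k$ are each reduced to one endpoint.

Such instances exist. Use the same cycle in every row, and first place two opposite edges of it alternately as entries and exits. Then complete the rows one at a time. In each row, a remaining column forbids at most $3k$ of the $n-2$ remaining edges, and a remaining edge is forbidden in at most $3k$ columns. Since $3k\le(n-2)/2$, Hall's theorem provides a placement.

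**Outcome of propagation.** Distinct values for a row correspond to one of the two cyclic orientations of its cycle, with each cell taking the head of its edge. So the value of the entry determines the whole row. A column constraint then determines the next entry.

Propagation therefore fails if the value forced at the last exit is the excluded one. Otherwise the first $k$ rows form a Latin rectangle. This extends to a Latin square by M. Hall's theorem [19], so propagation does not fail.

**Relation.** Choose a row and direct both of its paths away from the entry. Choose an edge $a\to b$ on one path and an edge $d\to c$ on the other. In those two cells, replace the edges by $a\to c$ and $d\to b$.

The paths exchange their ends, so the row remains a Hamiltonian cycle. Its exit value flips, and hence so does the outcome of propagation. The move is its own inverse. Relate two instances that satisfy conditions 1 and 2 and differ by one move.

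**Counting.** Choose the $i$th edge of the shorter path and the $i'$th edge of the longer, with $i\le n/4$ and $i\le i'\le i+n/8$. The two lengths change by $\pm(i'-i)$, with the larger one decreasing, so condition 1 is preserved. There are at least $n^2/40$ such choices.

For a fixed cell on either path, at most $2k$ choices of the other cell bring in a value already used in its column. So at most $4kn\le n^2/100$ choices violate condition 2. Summing over the rows, every instance has $m=\Omega(n^3)$ partners.

A given cell takes part in at most $n$ moves. It can gain a given value in at most two moves, since at most two cells of its row contain that value. Fact 2 with $\ell=n$ gives both bounds. ∎

Theorems 2 and 3(b) together show that Latin square propagation has quantum query complexity $\tilde\Theta(n^{5/2})$ and randomized query complexity $\Theta(n^3)$.

## 7 Conclusions

In the adjacency matrix model, the quantum query advantage for cardinality constraints extends from one filtering call to the entire fixed point. Exact propagation produces oblivious deletions, and a perturbed dual solution can follow such deletions while meeting few edges.

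Three questions remain. We have not bounded the cost of following the minimizer, and a comparable gate complexity would need further ideas. We do not know whether $\tilde O(\sqrt{|E|S})$ queries suffice in the adjacency list model used in [1]. Finally, our lower bounds have $S=O(|X|)$, so the optimal dependence on $S$ is open when variables lie in many constraints.

## Appendix A: Growth of the potential

Here we prove Lemma 2. Let $\sigma=(y,P)$ and $\sigma'=(y+h,P')$, and use primes for quantities at $\sigma'$. Rows with infinite offset have $r_f=r_f'=0$ and can be ignored. Put
$$Y=P^{-1/2}P'P^{-1/2},\qquad Z=\epsilon P,\qquad \alpha_f=(w_f^TYw_f)^{1/2},\qquad \beta_f=s_f'/s_f>0 .$$
Then $r_f'/r_f=\alpha_f/\beta_f$. Also, (2) says that $\sum_f\mu_fw_fw_f^T=I-Z$.

For each row,
$$\tfrac12z_f'^2-\tfrac12z_f^2-\tfrac12(z_f'-z_f)^2=z_f(z_f'-z_f)\ge z_f(r_f'-r_f)=\mu_f(\alpha_f/\beta_f-1).$$
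Equation (1) gives $(\mathbf 1+\epsilon y)\cdot h=\sum_f\mu_f(\beta_f-1)$. Therefore
$$\Gamma\ge\frac\epsilon2\|h\|^2+\sum_f\mu_f\Big(\frac{\alpha_f}{\beta_f}+\beta_f-2\Big)+\frac12\operatorname{tr}\big(Z(Y-I)\big)-\frac12\operatorname{tr}\ln Y.\tag{6}$$
We bound the right side in two ways. Both use the function
$$\omega(u)=u-1-\ln u=\int_1^u\frac{\xi-1}{\xi}\,d\xi\ \ge\ \frac{(u-1)^2}{2\max\{1,u\}}.$$

**Movement of the center.** We have $\alpha_f/\beta_f\ge1+\ln\alpha_f-\ln\beta_f$. Jensen's inequality gives $\ln\alpha_f\ge\frac12w_f^T(\ln Y)w_f$, and $Y-I\succeq\ln Y$. After substitution in (6), the terms containing $\ln Y$ cancel, leaving
$$\Gamma\ge\frac\epsilon2\|h\|^2+\sum_f\mu_f\,\omega(\beta_f).\tag{7}$$

**Change of shape.** By the AM–GM and Jensen inequalities,
$$\alpha_f/\beta_f+\beta_f\ge2\sqrt{\alpha_f}\ge2w_f^TY^{1/4}w_f.$$
Moreover, $\frac12(Y-I)\succeq2(Y^{1/4}-I)$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $Y^{1/4}$, substitution in (6) gives
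$$\Gamma\ge2\operatorname{tr}(Y^{1/4}-I)-2\operatorname{tr}\ln Y^{1/4}=2\sum_i\omega(\lambda_i).\tag{8}$$

Thus $\Gamma\ge0$. If $\Gamma=0$, then $h=0$ by (7) and $Y=I$ by (8).

**Change of the ratios.** Assume $\Gamma\le10^{-4}$, and let $\kappa=\|h\|_{P^{-1}}$. By (3), every row in the potential satisfies
$$|\beta_f-1|=|a_f\cdot h|/s_f\le2\kappa.$$
By (2), (3) and (7),
$$\kappa^2\le\epsilon\|h\|^2+16\sum_f\mu_f(\beta_f-1)^2\le32(1+2\kappa)\Gamma .$$
So $\kappa\le\sqrt{32\Gamma}+64\Gamma\le7\sqrt\Gamma$, and hence $\beta_f\ge1-14\sqrt\Gamma$.

By (8), any $\lambda_i>1$ satisfies $(\lambda_i-1)^2\le\lambda_i\Gamma$, so $\lambda_i\le1+2\sqrt\Gamma$. Hence $\alpha_f\le\max_i\lambda_i^2\le1+5\sqrt\Gamma$. We conclude that
$$\frac{r_f'}{r_f}\le\frac{1+5\sqrt\Gamma}{1-14\sqrt\Gamma}\le1+25\sqrt\Gamma .\qquad∎$$
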